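# Sharp limits on the number of functional principal components in the joint central limit theorem for Gaussian data with polynomial eigenvalue decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

The joint limit laws of Silverman's smoothed functional principal components and their eigenvalues concern a fixed number $K$ of components. We determine how fast $K$ may grow with the sample size $n$ if these laws are to remain valid. The data are Gaussian, with regularly spaced, polynomially decaying eigenvalues. Approximation is measured in Prokhorov distance, locally uniformly in the covariance operator. Some estimator attains the limit law of the standardized eigenvalues if and only if $K=o(n^{2/5})$. For the components the condition is $K=o(n^{1/5})$. The lower bounds hold for all estimators, and hence for every penalty and smoothing parameter. Lawley's bias-corrected eigenvalues attain the first range in total variation. For eigenvalues $k^{-a}$, the uncorrected sample eigenvalues fail already at $K\asymp n^{1/3}$ unless $a=2$. In an example, smoothing of order $1/n$ removes this failure.

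*Keywords:* Functional PCA, Smoothing, Lower bound, Total variation, Perturbation theory

## 1. Introduction

Functional principal component analysis (FPCA) summarizes a sample of curves by the leading eigenvalues and eigenvectors of its covariance operator. Inference rests on the joint central limit theorem of Anderson [1], which Dauxois et al. [6] carried over to Hilbert spaces.

Sample eigenvectors can be rough, and Rice and Silverman [18] and Silverman [20] proposed penalties to smooth them. Ocaña et al. [15] related Silverman's method to ordinary FPCA of transformed data, and Qi and Zhao [16] studied its asymptotics in Sobolev spaces. Lakraj and Ruymgaart [12] formulated it for an abstract penalty. Their Proposition 1 and Corollary 2 give the first $K$ smoothed eigenvalues and components the classical joint limit laws, for fixed $K$ and a smoothing parameter $\alpha=o(1/n)$.

In practice, more components are retained as the sample grows. Expansions and bounds for growing indices are given by Hall and Hosseini-Nasab [7], Mas and Ruymgaart [14], Jirak [9] and Wahl [21]. Under polynomial decay, Jirak's expansions cover almost $n^{1/2}$ indices, and he derives a Gumbel law for the largest relative error of the eigenvalues. Cai, Li and Hu [3] construct simultaneous intervals and bands from Gaussian maxima. Cai, Han and Pan [4] obtain normal limits for spiked eigenvalues when the number of spikes diverges. Lower bounds for quadratic risk appear in [11, 22]. To our knowledge, the largest $K$ for which the whole joint law can remain valid has not been determined.

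In this paper we determine it for Gaussian data whose eigenvalues are regularly spaced and decay polynomially (Assumptions 1–2). Distance is measured in the Prokhorov metric.

* **Eigenvalues.** The bias-corrected estimator of Lawley [13] satisfies the joint limit theorem, even in total variation, when $K=o(n^{2/5})$. No estimator satisfies it locally uniformly in a larger range. If the eigenvectors were known, every $K=o(n)$ would be possible.
* **Components.** The sample eigenvectors satisfy the joint limit theorem when $K=o(n^{1/5})$. Again, no estimator does so locally uniformly in a larger range.
* **Smoothing.** Within these ranges we give exact conditions for Silverman's estimators when the spectrum and the penalty follow power laws. In one family of examples, every $\alpha=o(1/n)$ confines the eigenvalue theorem to $K=o(n^{1/3})$, whereas a specific $\alpha\asymp1/n$ gives every $K=o(n^{2/5})$.

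The lower bounds concern the limit laws of the fixed-$K$ theory. They do not exclude other approximating laws, or limit theorems for particular statistics such as maxima.

The eigenvalue result is the main one. It cannot be obtained by replacing the leading block of the sample covariance with a Gaussian matrix, since that approximation holds in total variation only for $K=o(n^{1/3})$ [2, 8]. We use instead the exact orthogonality of the gradients of distinct sample eigenvalues. For the components, the expansion we need is available up to logarithmic factors from [21], and the main new point is the matching lower bound.

Section 2 fixes notation and assumptions, and Section 3 recalls Silverman's method and its limit laws. The results are stated in Section 4 and proved in Section 5.

## 2. Theoretical framework

Let $\mathbb H$ be a real separable Hilbert space of infinite dimension. We write $(f\otimes g)x=\langle x,g\rangle f$, and $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms. The space $\mathbb H^K$ has norm $(\sum_k\|f_k\|^2)^{1/2}$, and $|\cdot|$ is the Euclidean norm. The Schatten 4-norm of a matrix is $\|M\|_{(4)}=\|MM^\top\|_{HS}^{1/2}$. Throughout, $\Phi$ is the standard normal distribution function and $Z\sim N(0,I_K)$ is independent of everything else.

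Distances between random elements refer to their laws. Total variation distance is denoted by $d_{TV}$. The Prokhorov distance $d_P(U,V)$ is the infimum of those $\varepsilon>0$ for which
$$\Pr(U\in B)\le\Pr(V\in B^\varepsilon)+\varepsilon$$
for all Borel sets $B$, where $B^\varepsilon$ is the $\varepsilon$-neighborhood of $B$. It metrizes convergence in distribution and does not increase under 1-Lipschitz maps. Moreover,
$$d_P\le d_{TV},\qquad d_P(U,V)^3\le E\|U-V\|^2,\qquad d_{TV}(Z+\mu,Z)=2\Phi(|\mu|/2)-1\le|\mu|. \tag{2.1}$$

We use Pinsker's inequality $2d_{TV}^2\le\mathrm{KL}$ and three standard Gaussian facts. Let $z,z'$ be independent standard normal vectors, and let $f_1,f_2$ be square integrable functions with square integrable weak gradients. Then $\operatorname{var}f_1(z)\le E|\nabla f_1(z)|^2$ (the Poincaré inequality), and
$$\operatorname{cov}\{f_1(z),f_2(z)\}=\int_0^1E\langle\nabla f_1(z),\nabla f_2(z^{(v)})\rangle\,dv,\qquad z^{(v)}=vz+\sqrt{1-v^2}\,z'. \tag{2.2}$$
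If $\xi$ has a weakly differentiable density $p$, then $\mathrm{KL}(\xi\,\|\,Z)\le\frac12E|\nabla\log p(\xi)+\xi|^2$ (the logarithmic Sobolev inequality).

**Assumption 1.** The observations $X_1,\dots,X_n$ are independent centered Gaussian elements of $\mathbb H$ with covariance $\Sigma=\sum_k\lambda_k\,e_k\otimes e_k$, where $(e_k)$ is an orthonormal basis.

**Assumption 2.** For fixed $1<a_1\le a_2<\infty$, the operator $\Sigma$ belongs to the class $\mathcal C(a_1,a_2)$ defined by
$$(1+1/k)^{a_1}\le\lambda_k/\lambda_{k+1}\le(1+1/k)^{a_2},\qquad k\ge1.$$

**Remark 1.** The eigenvectors are unrestricted. The assumption covers $\lambda_k=k^{-a}$ with $a>1$, Brownian motion and the Brownian bridge.

Positive constants $c,C$ may change from line to line. They depend only on $a_1,a_2$, the order of a moment, and other parameters declared fixed.

Let $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$ have ordered eigenvalues $\hat\lambda_k$ and unit eigenvectors $\hat e_k$. Its $n$ positive eigenvalues are almost surely distinct. If the mean is unknown, the unbiased sample covariance of $n+1$ observations has the same law. We always take $K\le n$.

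## 3. Silverman's method and its limit laws

As in [12], let $R$ be the inverse of a bounded, strictly positive, self-adjoint operator, and put $T_\alpha=(I+\alpha R)^{-1/2}$ for $\alpha\ge0$. Let $(\hat\lambda_{\alpha,k},\hat e_{\alpha,k})$ be the eigenpairs of $T_\alpha\hat\Sigma T_\alpha$. Silverman's estimators are $\hat\lambda_{\alpha,k}$ and $\hat\gamma_{\alpha,k}=T_\alpha\hat e_{\alpha,k}$. The operator $T_\alpha\hat\Sigma T_\alpha$ is the sample covariance of the Gaussian elements $T_\alpha X_i$. Their covariance $\Sigma_\alpha=T_\alpha\Sigma T_\alpha$ has eigenvalues $\lambda_{\alpha,k}\le\lambda_k$.

For arbitrary estimators $\ell\in\mathbb R^K$ of the eigenvalues and $f\in\mathbb H^K$ of the components, define
$$Y(\ell)=\big(\sqrt{n/2}\,(\ell_k/\lambda_k-1)\big)_{k\le K},\qquad W(f)=\big(\sqrt n\,(f_k-e_k)\big)_{k\le K}.$$
As usual, the sign of $f_k$ is first adjusted so that $\langle f_k,e_k\rangle\ge0$.

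Let $Q_k=\sum_{j\ne k}(\lambda_k-\lambda_j)^{-1}e_j\otimes e_j$, and let $\mathbb G$ be the weak limit of $\sqrt n(\hat\Sigma-\Sigma)$. The limits in [12] are $(\langle\mathbb Ge_k,e_k\rangle)_{k\le K}$ and $(Q_k\mathbb Ge_k)_{k\le K}$. Under Assumption 1, the limit of $Y$ is therefore $Z$, and that of $W$ is $G=(G_1,\dots,G_K)$, where
$$G_k=\sum_{j\ne k}c_{jk}\,g_{jk}\,e_j,\qquad c_{jk}=\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_k-\lambda_j}. \tag{3.1}$$
Here $g_{jk}=g_{kj}$, and the $g_{jk}$ with $j>k$ are independent standard normal variables. We ask for which $K=K(n)$ one can have $d_P(Y(\ell),Z)\to0$ or $d_P(W(f),G)\to0$.

Our examples use the *power model*
$$\lambda_k=k^{-a},\qquad Re_k=k^re_k, \tag{3.2}$$
with fixed $a>1$ and $r>0$. Here $\lambda_{\alpha,k}=k^{-a}/(1+\alpha k^r)$, so $\Sigma_\alpha\in\mathcal C(a,a+r)$ for all $\alpha\ge0$. Up to scaling, $a=r=2$ is the Brownian bridge with penalty $\int(f')^2$ and zero boundary values.

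**Remark 2.** We do not use the estimate $E\|(I-T_\alpha)X_1\|^2=O(\alpha^2)$ in Lemma 1 of [12]. By Fatou's lemma it requires $E\|RX_1\|^2<\infty$, which fails in (3.2) when $a\le2r+1$.

## 4. Asymptotic theory

Put
$$B_k=\sum_{j\ne k}\frac{\lambda_j}{\lambda_k-\lambda_j},\qquad \hat B_k=\sum_{j\ne k}\frac{\hat\lambda_j}{\hat\lambda_k-\hat\lambda_j},\qquad \tilde\lambda_k=\hat\lambda_k\Big(1-\frac{\hat B_k}n\Big).$$
In fixed dimension, the bias term $\lambda_kB_k/n$ and the estimator $\tilde\lambda_k$ are due to Lawley [13].

### 4.1. The spectrum of the sample covariance operator

The vectors $z_j=(\lambda_j^{-1/2}\langle X_i,e_j\rangle)_{i\le n}$ are independent and standard normal in $\mathbb R^n$. Set
$$s_j=|z_j|^2/n,\qquad \eta_{jl}=\langle z_j,z_l\rangle/n-\mathbf 1_{j=l}.$$
Then $\Pi=\hat\Sigma-\Sigma$ has entries $\sqrt{\lambda_j\lambda_l}\,\eta_{jl}$, and $\|\eta_{jl}\|_{L^p}\le C/\sqrt n$ for every finite $p$.

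Fix $k$, and let $\Delta_k=\min_{j\ne k}|\lambda_j-\lambda_k|$, so that $\Delta_k\asymp\lambda_k/k$. Following the weighting idea of [14, 21], put $h_k=1/\Delta_k$ and $h_j=1/|\lambda_k-\lambda_j|$ for $j\ne k$, and define
$$H=\sum_jh_j\,e_j\otimes e_j,\qquad A=H^{1/2}\Pi H^{1/2},\qquad \delta_k=\|A\|_{HS}+\sum_j|A_{jj}|.$$
Assumption 2 gives $\lambda_jh_j\le k/|j-k|$ and $\lambda_kh_j\le1+\lambda_jh_j$ for $j\ne k$. It also gives $\lambda_jh_j\le C(k/j)^{a_1}$ for $j\ge2k$. Hence, with $\tau_k=k\log(2k)$,
$$\sum_j\lambda_jh_j\le C\tau_k,\qquad \sum_j\lambda_j(\lambda_j+\lambda_k)h_j^2\le Ck^2. \tag{4.1}$$
By Minkowski's inequality,
$$\|\delta_k\|_{L^p}\le C\tau_k/\sqrt n,\qquad \|Q_k\Pi e_k\|_{L^p}\le Ck/\sqrt n. \tag{4.2}$$
Finally, write
$$t_k=\hat\lambda_k/\lambda_k,\qquad \beta_k=\langle\Sigma\hat e_k,\hat e_k\rangle/\lambda_k,\qquad \theta_k=1-\langle\hat e_k,e_k\rangle^2.$$

**Lemma 1.** *Let Assumptions 1–2 hold and $k\le n^{2/5}$. On $\mathcal E_k=\{\delta_k\le1/8\}$, the eigenvalue $\hat\lambda_k$ is simple, $t_k\le2$, and*
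$$k|t_k-s_k|+k|\beta_k-1|+\theta_k\le C\delta_k^2,\qquad |\hat B_k|+\sum_{j\ne k}\frac{\hat\lambda_j\hat\lambda_k}{(\hat\lambda_k-\hat\lambda_j)^2}\le Ck^2. \tag{4.3}$$
*Furthermore, for every finite $p$,*
$$\|t_k-s_k\|_{L^p}+\|\beta_k-1\|_{L^p}+\|\theta_k\|_{L^p}\le Ck^2/n, \tag{4.4}$$
$$|Et_k-1-B_k/n|\le Ck^2/n^{3/2}, \tag{4.5}$$
$$\|\hat e_k-e_k-Q_k\Pi e_k\|_{L^2}\le Ck^2/n, \tag{4.6}$$
$$\|(t_k\hat B_k-B_k)\mathbf 1_{\mathcal E_k}\|_{L^2}\le Ck^2/\sqrt n. \tag{4.7}$$

### 4.2. Joint asymptotic distribution of the eigenvalues

Let $\xi=(\sqrt{n/2}\,(s_k-1))_{k\le K}$. This is the standardized error of the estimators $\langle\hat\Sigma e_k,e_k\rangle$, which would be available if the eigenvectors were known. We compare the laws of $Y(\hat\lambda)$ and $\xi$ without requiring their difference to be small. Two lemmas make this possible.

Let $x^*$ be the point nearest to $x$ in the cube $\mathcal Q=[-n^{1/20},n^{1/20}]^K$, and let $\partial$ denote a Jacobian matrix.

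**Lemma 2.** *Let $n\ge10$. If $\Psi:\mathbb R^K\to\mathbb R^K$ is $\frac12$-Lipschitz and $\Psi(x)=\Psi(x^*)$ for all $x$, then*
$$d_{TV}\big(\xi+\Psi(\xi),\,Z+E\Psi(\xi)\big)\le C\{K/n+E\|\partial\Psi(\xi)\|_{HS}^2\}^{1/2}.$$

**Lemma 3.** *Let $z$ be a finite-dimensional standard normal vector. Let $V$ be an $\mathbb R^K$-valued function such that $V(z)$ and the weak Jacobian $\partial V(z)$ are square integrable. Then*
$$d_{TV}\big(Z+V(z),\,Z+EV(z)\big)\le E\|\partial V(z)\|_{(4)}^2.$$

**Theorem 1.** *Under Assumptions 1–2, with $b=(B_k/\sqrt{2n})_{k\le K}$,*
$$d_{TV}\big(Y(\hat\lambda),Z+b\big)+d_{TV}\big(Y(\tilde\lambda),Z\big)\le C\Big(\frac{K^{5/2}}n+\sqrt{\frac Kn}\Big).$$

The next result shows that the range $K=o(n^{2/5})$ cannot be enlarged, even if $\Sigma$ is known up to a relative error of order $n^{-1/2}$. Fix $\nu>0$ and $\Sigma_0\in\mathcal C(a_1',a_2')$, where $a_1<a_1'\le a_2'<a_2$. Let
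$$\mathcal N_n=\{\Sigma\in\mathcal C(a_1,a_2):\ (1-\nu/\sqrt n)\Sigma_0\le\Sigma\le(1+\nu/\sqrt n)\Sigma_0\}.$$
The infima below run over all estimators, which may be randomized and may depend on $\Sigma_0$ and $\nu$.

**Theorem 2.** *Under Assumption 1, if $\liminf K/n^{2/5}>0$, then*
$$\liminf_{n\to\infty}\ \inf_\ell\ \sup_{\Sigma\in\mathcal N_n}d_P\big(Y(\ell),Z\big)>0.$$
*If $K/n^{2/5}\to\infty$, the limit is 1.*

The proof also applies along subsequences. Thus the limit law can be attained uniformly over $\mathcal N_n$, or over $\mathcal C(a_1,a_2)$, exactly when $K=o(n^{2/5})$. This holds for both $d_P$ and $d_{TV}$.

By Lemma 2 with $\Psi=0$, known eigenvectors would allow $K=o(n)$. The obstruction therefore comes from not knowing them. A related loss of information in fixed dimension is studied by Sheena [19].

For Silverman's eigenvalues, let $B_{\alpha,k}$ be $B_k$ computed from $\Sigma_\alpha$, and put $\kappa_a=-(\pi/a)\cot(\pi/a)$.

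**Corollary 1.** *Let Assumption 1 hold, $K=o(n^{2/5})$ and $\alpha=\alpha(n)\ge0$.*

*(i) For any penalty such that $\Sigma_\alpha\in\mathcal C(a_1,a_2)$ for all $n$, the distance from $Y(\hat\lambda_\alpha)$ to $Z$ tends to zero, in $d_P$ or equivalently in $d_{TV}$, if and only if*
$$n\sum_{k\le K}\Big\{\frac{\lambda_{\alpha,k}}{\lambda_k}\Big(1+\frac{B_{\alpha,k}}n\Big)-1\Big\}^2\to0.$$

*(ii) In model (3.2), suppose either that $\alpha=0$, or that $7/6\le a<2$, $r=1$ and $\alpha=O(1/n)$. Then*
$$d_{TV}\big(Y(\hat\lambda_\alpha),Z\big)=2\Phi\Big(\frac{|\kappa_a-n\alpha|\,K^{3/2}}{\sqrt{24n}}\Big)-1+o(1).$$

The constant $\kappa_a$ vanishes only at $a=2$. The unsmoothed sample eigenvalues of the Brownian bridge therefore obey the joint limit theorem for every $K=o(n^{2/5})$. For all other exponents they obey it exactly when $K=o(n^{1/3})$.

For $7/6\le a<2$ and $r=1$, every $\alpha=o(1/n)$ leaves this smaller range unchanged. The choice $\alpha=\kappa_a/n>0$ cancels the leading bias and gives every $K=o(n^{2/5})$.

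### 4.3. Joint asymptotic distribution of the components

**Theorem 3.** *(i) Under Assumptions 1–2, $d_P(W(\hat e),G)\le C(K^5/n)^{1/3}$.*

*(ii) Under Assumption 1, if $\liminf K/n^{1/5}>0$, then*
$$\liminf_{n\to\infty}\ \inf_f\ \sup_{\Sigma\in\mathcal N_n}d_P\big(W(f),G\big)>0,$$
*where $G$ is computed from $\Sigma$. If $K/n^{1/5}\to\infty$, the limit is 1.*

The estimators in (ii) need not be orthogonal or normalized. The bound thus covers Silverman's components, which are orthonormal in a different inner product.

**Corollary 2.** *Let Assumption 1 and model (3.2) hold, with $a<2r+1$, $K=o(n^{1/5})$ and $\alpha=\alpha(n)>0$. Then $d_P(W(\hat\gamma_\alpha),G)\to0$ if and only if*
$$n\alpha^2K^{2r+1}\to0\qquad\text{and}\qquad K^{a+1}\alpha^{(a-1)/r}\to0.$$

For the Brownian bridge with $a=r=2$, Silverman's components cover every $K=o(n^{1/5})$ exactly when $\alpha=O(n^{-6/5})$.

## 5. Proofs

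**Proof of Lemma 1.** We use the contour expansions of Kato [10]. On the annulus $\Delta_k/4\le|\zeta-\lambda_k|\le3\Delta_k/4$, the resolvent of $\Sigma$ is
$$\mathcal R(\zeta)=(\zeta I-\Sigma)^{-1}=H^{1/2}DH^{1/2},$$
where $D=D(\zeta)$ is diagonal and $\|D\|_{\mathcal L}\le4$. On $\mathcal E_k$, the resolvent of $\hat\Sigma$ therefore exists there and equals
$$\hat{\mathcal R}(\zeta)=\sum_{m\ge0}H^{1/2}(DA)^mDH^{1/2}. \tag{5.1}$$
The same argument applies to $\Sigma+v\Pi$ for $0\le v\le1$. By continuity of ordered eigenvalues, $|\hat\lambda_k-\lambda_k|<\Delta_k/4$, and all other eigenvalues are at distance more than $3\Delta_k/4$ from $\lambda_k$.

Integrals below run over $|\zeta-\lambda_k|=\Delta_k/2$. Put $I_m=(2\pi i)^{-1}\oint\operatorname{tr}(DA)^m\,d\zeta$. Then
$$I_1=\lambda_k\eta_{kk},\qquad I_2=2\lambda_k\sum_{j\ne k}\frac{\lambda_j\eta_{jk}^2}{\lambda_k-\lambda_j},\qquad |I_m|\le\Delta_k(4\delta_k)^m\quad(m\ge2).$$
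Integrate $\zeta\operatorname{tr}(\hat{\mathcal R}-\mathcal R)$ term by term and by parts, and integrate $\operatorname{tr}(\Pi\hat{\mathcal R})$. This gives, on $\mathcal E_k$,
$$\hat\lambda_k-\lambda_k=\sum_{m\ge1}I_m/m,\qquad \langle\Pi\hat e_k,\hat e_k\rangle=\sum_{m\ge1}I_m. \tag{5.2}$$
The difference of these two quantities is $\lambda_k(\beta_k-1)$. The bounds on $t_k-s_k$ and $\beta_k-1$ in (4.3) follow.

Integrating (5.1) and applying the result to $e_k$ gives
$$\sqrt{1-\theta_k}\,\hat e_k=e_k+Q_k\Pi e_k+\big\{Q_k\Pi Q_k\Pi e_k-\lambda_k\eta_{kk}Q_k^2\Pi e_k-\|Q_k\Pi e_k\|^2e_k\big\}+O(\delta_k^3), \tag{5.3}$$
where the term of order $m$ has norm at most $2(4\delta_k)^m$. The left side is at distance $\sqrt{\theta_k}$ from $e_k$. Hence $\sqrt{\theta_k}\le\|Q_k\Pi e_k\|+C\delta_k^2\le C\delta_k$.

By (4.2), $\Pr(\mathcal E_k^c)=O(n^{-q})$ for every $q$. Also, $\operatorname{tr}\Sigma/\lambda_k\le Ck^{a_2}$, so the variables in (4.4)–(4.6) have moments bounded by powers of $n$. The contribution of $\mathcal E_k^c$ to these estimates is thus negligible, and (4.4) follows from (4.2) and the bounds just proved.

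For (4.5), note that $EI_1=0$ and $EI_2/2=\lambda_kB_k/n$. The operator $A$ is an average of independent centered copies $A^{(1)},\dots,A^{(n)}$ of one operator, so
$$|E\operatorname{tr}(DA)^3|=n^{-2}|E\operatorname{tr}(DA^{(1)})^3|\le C\tau_k^3/n^2.$$
The terms with $m\ge4$ in (5.2) contribute at most $C\Delta_k\tau_k^4/n^2$. The error in (4.5) is therefore at most $C\tau_k^4/(kn^2)\le Ck^2/n^{3/2}$.

For (4.6), the $j$th coordinate of $Q_k\Pi Q_k\Pi e_k$, for $j\ne k$, is
$$c_{jk}\sum_{l\ne k}\frac{\lambda_l}{\lambda_k-\lambda_l}\,\eta_{jl}\eta_{lk}.$$
Given $z_j$ and $z_k$, the products $\eta_{jl}\eta_{lk}$ with $l\notin\{j,k\}$ are independent with mean $\eta_{jk}/n$. Separate the term $l=j$, the conditional means and the centered terms. By (4.1), the sum over $l$ has $L^2$ norm at most $C(k/n+\tau_k/n^{3/2})\le Ck/n$.

Since $\sum_jc_{jk}^2\le Ck^2$, the first term in braces in (5.3) has $L^2$ norm at most $Ck^2/n$. By (4.2) and $\|Q_k\|_{\mathcal L}=1/\Delta_k$, so do the other two terms and the remainder. Finally, $1-\sqrt{1-\theta_k}\le\theta_k$, which proves (4.6).

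It remains to treat $\hat B_k$. Let $F(x)=\sum_{j\ne k}\lambda_j/(x-\lambda_j)$, and let $\hat F$ be its sample version. On $\mathcal E_k$,
$$\zeta\operatorname{tr}(\hat{\mathcal R}-\mathcal R)=\hat F(\zeta)-F(\zeta)+\frac{\hat\lambda_k}{\zeta-\hat\lambda_k}-\frac{\lambda_k}{\zeta-\lambda_k}.$$
By (5.1), the left side is bounded on the contour by $C\Xi$, where
$$\Xi=\lambda_k\sum_jh_j|A_{jj}|+k\delta_k^2.$$
We have $\Xi\le Ck$ on $\mathcal E_k$, and $\|\Xi\|_{L^2}\le Ck^2/\sqrt n$ by (4.1) and (4.2).

Divide the identity by $\zeta-x$ and integrate. The last two terms contribute zero, so Cauchy's formula gives
$$|\hat F(x)-F(x)|+\Delta_k|\hat F'(x)-F'(x)|\le C\Xi,\qquad |x-\lambda_k|\le\Delta_k/4.$$
On this disc $|F'|\le Ck^2/\lambda_k$. Moreover, $k^2|t_k-1|\le k^2|\eta_{kk}|+Ck\delta_k^2\le C\Xi$. Taking $x=\hat\lambda_k$, we obtain
$$|\hat B_k-B_k|\le C\Xi,\qquad \hat\lambda_k|\hat F'(\hat\lambda_k)|\le Ck^2.$$
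As $|B_k|\le C\tau_k\le Ck^2$, this proves the rest of (4.3), and (4.7). □

**Proof of Lemma 2.** The argument is a change of variables of the kind used for Gaussian measures by Ramer [17]. We may assume $E\Psi(\xi)=0$. Let $p$ be the density of $\xi$, and put $\psi=-\nabla\log p(\xi)$. The chi-square density gives
$$\psi_j-\xi_j=\sqrt{2/n}\,(1-\xi_j^2)/s_j.$$
Thus $E|\psi-\xi|^2\le CK/n$, and the logarithmic Sobolev inequality gives $\mathrm{KL}(\xi\,\|\,Z)\le CK/n$.

The map $x\mapsto x+\Psi(x)$ is a bi-Lipschitz bijection, so
$$\mathrm{KL}(\xi+\Psi\,\|\,Z)=\mathrm{KL}(\xi\,\|\,Z)+E\big\{\langle\xi,\Psi\rangle+\tfrac12|\Psi|^2-\log\det(I+\partial\Psi)\big\}.$$
For $\|M\|_{\mathcal L}\le1/2$, the logarithmic series gives $-\log\det(I+M)\le-\operatorname{tr}M+\|M\|_{HS}^2$. Integration by parts gives $E\operatorname{tr}\partial\Psi=E\langle\psi,\Psi\rangle$. The expectation in the display is therefore at most
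$$\tfrac12E|\xi-\psi|^2+E|\Psi|^2+E\|\partial\Psi\|_{HS}^2.$$
Apply the Poincaré inequality in $z_1,\dots,z_K$. Since $|\nabla\xi_j|^2=2s_j$, and $\partial_j\Psi=0$ when $s_j>2$, we get $E|\Psi|^2\le4E\|\partial\Psi\|_{HS}^2$. Pinsker's inequality completes the proof. □

**Proof of Lemma 3.** The interpolation is that used for second order Poincaré inequalities [5]. Assume $EV(z)=0$. For a Borel set $B$, let $\varphi(x)=\Pr(Z+x\in B)$. For symmetric $M$,
$$\langle\nabla^2\varphi(x),M\rangle_{HS}=\operatorname{cov}\{\mathbf 1_B(Z+x),Z^\top MZ\}\le\|M\|_{HS}.$$
Hence $\|\nabla^2\varphi\|_{HS}\le1$. By (2.2),
$$\begin{aligned}E\varphi(V(z))-\varphi(0)&=\int_0^1E\langle\nabla\varphi(tV(z)),V(z)\rangle\,dt\\&=\int_0^1\!\!\int_0^1t\,E\big\langle\nabla^2\varphi(tV(z)),\,\partial V(z)\,\partial V(z^{(v)})^\top\big\rangle_{HS}\,dv\,dt.\end{aligned}$$
Now use $\|M_1M_2^\top\|_{HS}\le\|M_1\|_{(4)}\|M_2\|_{(4)}$ and the Cauchy–Schwarz inequality. □

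**Proof of Theorem 1.** Put $\epsilon=K^{5/2}/n+\sqrt{K/n}$. We may assume that $\epsilon$ is below a small constant, so that $n$ is large and $K\le n^{2/5}$.

We may also project the data onto $e_1,\dots,e_d$ with $d>n$. All bounds, including those of Lemma 1, hold uniformly in $d$. As $d\to\infty$, the statistics converge almost surely and $b$ converges. Since $d_{TV}$ is lower semicontinuous under weak convergence, the result passes to the limit.

Write $Y=Y(\hat\lambda)$ and
$$V=Y-\xi,\qquad U_k=(t_k\hat B_k-B_k)/\sqrt{2n},$$
so that $Y(\tilde\lambda)=Y-U-b$. It suffices to show that $d_{TV}(Y-\iota U,Z+b)\le C\epsilon$ for $\iota\in\{0,1\}$.

*Step 1: gradients.* Let $w_k=(\langle X_i,\hat e_k\rangle)_{i\le n}$. At a simple eigenvalue,
$$\nabla_{z_j}\hat\lambda_k=\frac2n\sqrt{\lambda_j}\,\langle\hat e_k,e_j\rangle\,w_k.$$
The eigenvalue equation gives
$$\langle w_k,w_l\rangle=n\hat\lambda_k\mathbf 1_{k=l},\qquad \sqrt{\lambda_j}\,\langle w_k,z_j\rangle=n\hat\lambda_k\langle\hat e_k,e_j\rangle.$$
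Put $J_{kl}=t_k\langle\hat e_k,e_l\rangle^2$ for $k,l\le K$. For gradients in $z=(z_1,\dots,z_d)$, we obtain
$$\langle\nabla Y_k,\nabla Y_l\rangle=2t_k\beta_k\mathbf 1_{k=l},\qquad \langle\nabla Y_k,\nabla\xi_l\rangle=2J_{kl},\qquad \langle\nabla\xi_k,\nabla\xi_l\rangle=2s_k\mathbf 1_{k=l}. \tag{5.4}$$
Therefore
$$\partial_zV\,\partial_zV^\top=2\{\operatorname{diag}(t_k\beta_k+s_k)-J-J^\top\}.$$
Its diagonal entries are $2\{t_k(\beta_k-1)+s_k-t_k+2t_k\theta_k\}$, and $\sum_{l\ne k}J_{kl}^2\le t_k^2\theta_k^2$. By (4.4),
$$E\|\partial_zV\|_{(4)}^4\le C\sum_{k\le K}k^4/n^2\le C\epsilon^2. \tag{5.5}$$

*Step 2: conditioning on directions.* Let
$$u=(z_1/|z_1|,\dots,z_K/|z_K|,z_{K+1},\dots,z_d).$$
Then $u$ is independent of $\xi$, and all our variables are functions of $(\xi,u)$. Fix a small $\delta_0\le1/8$. Call $u$ *good* if $\delta_k(x,u)\le\delta_0$ for all $x\in\mathcal Q$ and $k\le K$.

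Moving $x$ within $\mathcal Q$ multiplies each off-diagonal entry of $A$ by at most 2, and changes $A_{jj}$ by at most $Cn^{-9/20}\lambda_jh_j$. Thus
$$\delta_k(x',u)\le2\delta_k(x,u)+C\tau_Kn^{-9/20},\qquad x,x'\in\mathcal Q.$$
For large $n$, it follows that $u$ is good whenever $\xi\in\mathcal Q$ and $\max_k\delta_k(\xi,u)\le\delta_0/4$. By (4.2), the event $\Omega_n=\{\xi\in\mathcal Q,\ u\text{ good}\}$ has probability $1-O(n^{-q})$ for every $q$.

Fix a good $u$ and let $x$ range over $\mathcal Q$. By (5.4),
$$\partial_xV=(J_{kl}/s_l-\mathbf 1_{k=l})_{k,l\le K}.$$
The absolute sum of row $k$ is at most $C(|t_k-s_k|+\theta_k)$. Since also $\sum_{k\ne l}\langle\hat e_k,e_l\rangle^2\le\theta_l$, all absolute row and column sums are at most $C\delta_0^2$ by (4.3). Hence $\|\partial_xV\|_{\mathcal L}\le1/4$ if $\delta_0$ is small.

The positive eigenvalues of $\hat\Sigma$ are those of $\sum_j\lambda_js_j\,z_jz_j^\top/|z_j|^2$. By the min–max principle, changing each $\log s_j$ by at most $v$ changes each $\log\hat\lambda_j$, $j\le n$, by at most $v$. The chain rule and the second bound in (4.3) show that $U_k(\cdot,u)$ is $Ck^2/n$-Lipschitz on $\mathcal Q$. So $\|\partial_xU\|_{HS}\le C\epsilon\le1/4$.

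Define $\Psi_u(x)=(V-\iota U)(x^*,u)$ for good $u$, and $\Psi_u=0$ otherwise. This map satisfies the hypotheses of Lemma 2 and is bounded by a power of $n$. On $\Omega_n$ we have $Y-\iota U=\xi+\Psi_u(\xi)$. The row bounds and (4.4) give
$$E\|\partial\Psi_u(\xi)\|_{HS}^2\le C\epsilon^2+K\Pr(\Omega_n^c)\le C\epsilon^2.$$
Put $\bar\Psi=E\{\Psi_u(\xi)\mid u\}$ and $\bar V=E(V\mid u)$. Lemma 2, applied conditionally on $u$, yields $d_{TV}(Y-\iota U,Z+\bar\Psi)\le C\epsilon$. By (4.7),
$$E|\bar\Psi-\bar V|\le E\{|U|\mathbf 1_{\Omega_n}\}+E\{(|\Psi_u(\xi)|+|V|)\mathbf 1_{\Omega_n^c}\}\le C\epsilon.$$
Together with (2.1), this gives
$$d_{TV}(Y-\iota U,Z+\bar V)\le C\epsilon. \tag{5.6}$$

*Step 3: removing the random shift.* Let $(s_j')_{j\le K}$ be an independent copy of $(s_j)_{j\le K}$. Put $z_j'=\sqrt{s_j'/s_j}\,z_j$ for $j\le K$, and $z_j'=z_j$ otherwise. Then $z'$ has the same law as $z$, and $\bar V=E\{V(z')\mid z\}$.

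For fixed $s'$, the Jacobian $M$ of $z\mapsto z'$ is block diagonal. Its first $K$ blocks are $\sqrt{s_j'/s_j}$ times orthogonal projections, and the others are identities. Hence $\|M\|_{\mathcal L}^2\le\max(1,\max_js_j'/s_j)$, and chi-square tail bounds give $E\|M\|_{\mathcal L}^4\le C$.

The function $V$ is locally Lipschitz, with a gradient of at most linear growth. So $\bar V$ is locally Lipschitz outside the subspaces $\{z_j=0\}$, $j\le K$, which have codimension $n$, and
$$\partial_z\bar V=E\{\partial_zV(z')M\mid z\}$$
is its weak Jacobian. By Jensen's inequality, the Cauchy–Schwarz inequality and (5.5),
$$E\|\partial_z\bar V\|_{(4)}^2\le\big(E\|\partial_zV\|_{(4)}^4\big)^{1/2}\big(E\|M\|_{\mathcal L}^4\big)^{1/2}\le C\epsilon.$$
Lemma 3 now gives $d_{TV}(Z+\bar V,Z+EV)\le C\epsilon$. Finally, $|EV-b|\le C\epsilon$ by (4.5). Combining these bounds with (5.6) proves the theorem. □

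**Proof of Theorem 2.** We use a product prior, as in Assouad's method, and compare losses on the scale of their fluctuations. Discarding coordinates does not increase $d_P$, so we may assume $K\le n^{9/20}$. In this proof, $\lambda_k$ and $e_k$ refer to $\Sigma_0$.

*Step 1: the prior.* Let $\mathcal I$ consist of the odd $k$ with $K/2\le k<K$, and let $N=|\mathcal I|\asymp K$. For a small fixed $h>0$, put
$$t=h\sqrt{2/n},\qquad \phi=hK/\sqrt n.$$
Then $\phi\to0$ and $\sqrt n\,\phi^2\to\infty$.

Take independent uniform signs $\sigma_k,\omega_k$ for $k\in\mathcal I$. To obtain $\Sigma$ from $\Sigma_0$, replace $\lambda_k$ by $\lambda_k\exp(\sigma_kt)$ and rotate the pair $e_k,e_{k+1}$ through the angle $\omega_k\phi$. The new $k$th eigenvector is $e_k^{\omega_k}$, where
$$e_k^\omega=\cos(\omega\phi)\,e_k+\sin(\omega\phi)\,e_{k+1}.$$
Let $\Lambda$ and $\Lambda'$ be the restrictions of $\Sigma_0$ and $\Sigma$ to one of these planes. Since $\lambda_k-\lambda_{k+1}\le C\lambda_k/K$,
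$$\|\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}-I\|_{\mathcal L}\le C(t+\phi/K)\le Ch/\sqrt n. \tag{5.7}$$
Also $t=o(1/K)$. Hence all these operators lie in $\mathcal N_n$ for small $h$ and large $n$. From now on, constants may depend on $h$.

The likelihood factorizes over the planes. The signs belonging to different planes are therefore independent given the data.

Let $\hat\Lambda$ be the sample covariance in one plane, and put $M=\sqrt n(\Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2}-I)$. With $P=\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}$, the log-likelihood ratio of $\Lambda'$ to $\Lambda$ is
$$-\tfrac n2\big[\log\det P+\operatorname{tr}\{(P^{-1}-I)(I+M/\sqrt n)\}\big].$$
By (5.7), its absolute value is at most $C(1+\|M\|_{\mathcal L})$. Consequently,
$$\text{each alternative in that plane has posterior probability at least }c\exp(-C\|M\|_{\mathcal L}). \tag{5.8}$$
Furthermore, $E\|M\|_{\mathcal L}^2\le C$. By (5.7) and the central limit theorem, the event $\{|M_{12}|\ge1,\ \|M\|_{\mathcal L}\le C\}$ has probability at least $c$ for a suitable $C$, uniformly in $k$.

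*Step 2: the cost of the unknown rotation.* Put $q^\omega=\langle\hat\Sigma e_k^\omega,e_k^\omega\rangle/\lambda_k$. The posterior mean of $\sigma_k$, given the data and $\omega_k=\omega$, is
$$\bar\sigma_k^\omega=\tanh x^\omega,\qquad x^\omega=\tfrac n2(q^\omega\sinh t-t).$$
At the true rotation, $q^{\omega_k}=\exp(\sigma_kt)(1+\sqrt{2/n}\,\chi)$, where $\chi$ is a standardized $\chi_n^2$ variable independent of the signs. Thus
$$x^{\omega_k}=\sigma_kh^2+h\chi+O(n^{-1/2})(1+|\chi|).$$
Let $\mu_0$ and $v_0^2>0$ be the mean and variance of $\{1-\tanh(h^2+hZ_1)\}^2$. This is a bounded monotone function of $Z_1$, so the Berry–Esseen theorem gives
$$E(\sigma_k-\bar\sigma_k^{\omega_k})^2=\mu_0+O(n^{-1/2}),\qquad \operatorname{var}\{(\sigma_k-\bar\sigma_k^{\omega_k})^2\}\to v_0^2.$$

Now let $\bar\sigma_k=E(\sigma_k\mid\text{data})$, and let $p_\pm$ be the posterior probabilities of $\omega_k=\pm1$. Orthogonality of conditional expectations gives
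$$E(\sigma_k-\bar\sigma_k)^2-E(\sigma_k-\bar\sigma_k^{\omega_k})^2=E(\bar\sigma_k^{\omega_k}-\bar\sigma_k)^2=E\{p_+p_-(\bar\sigma_k^+-\bar\sigma_k^-)^2\}. \tag{5.9}$$
We have $|x^\pm|\le C(1+\|M\|_{\mathcal L})$ and
$$|x^+-x^-|=n\sinh t\,\sin(2\phi)\,|\hat\Lambda_{12}|/\lambda_k\asymp\phi|M_{12}|.$$
So (5.9) is at most $C\phi^2$. By (5.8), restricting to the event at the end of Step 1 shows that it is at least $c\phi^2$.

Consider $L^*=\sum_{k\in\mathcal I}(\sigma_k-\bar\sigma_k)^2$. Its terms are independent and bounded, and their variances tend uniformly to $v_0^2$ because $\phi\to0$. Since $\phi^2$ dominates $n^{-1/2}$,
$$EL^*\ge N\mu_0+3\sqrt N\,d_n,\qquad \frac{L^*-EL^*}{v_0\sqrt N}\rightsquigarrow Z_1, \tag{5.10}$$
where $d_n=c\sqrt N\phi^2\asymp K^{5/2}/n$ and $\rightsquigarrow$ denotes convergence in distribution.

*Step 3: an arbitrary estimator.* Given $\ell$, define
$$\check\sigma_k=\tanh\{h\sqrt{n/2}\,(\ell_k/\lambda_k-1)\},\qquad L=\sum_{k\in\mathcal I}(\sigma_k-\check\sigma_k)^2.$$
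Let $v$ be the unit vector in the direction of $\check\sigma-\bar\sigma$, with $v=0$ if this difference vanishes. Completing the square gives
$$L\ge L^*-\langle v,\sigma-\bar\sigma\rangle^2.$$
Given the data and any randomization, $v$ is fixed and the $\sigma_k$ are independent. The last square therefore has mean at most 1. By (5.10), uniformly in $\ell$,
$$\Pr(L\le N\mu_0+2\sqrt N\,d_n)\le\Phi(-d_n/v_0)+o(1). \tag{5.11}$$

On the other hand, $L=F_\sigma(Y(\ell))$, where $Y(\ell)$ is formed with the true eigenvalues and
$$F_\sigma(y)=\sum_{k\in\mathcal I}\Big[\sigma_k-\tanh\big\{h\exp(\sigma_kt)\,y_k+h\sqrt{n/2}\,(\exp(\sigma_kt)-1)\big\}\Big]^2.$$
This function is $C_0\sqrt N$-Lipschitz for a constant $C_0$. Moreover, $F_\sigma(Z)$ differs from $\sum_{k\in\mathcal I}\{1-\tanh(h^2+h\sigma_kZ_k)\}^2$ by $O(N/\sqrt n)=o(\sqrt N)$ in $L^1$. Hence
$$\Pr\{F_\sigma(Z)\le N\mu_0+\sqrt N\,d_n\}=\Phi(d_n/v_0)+o(1). \tag{5.12}$$

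Suppose that $d_P(Y(\ell),Z)<\varepsilon\le d_n/C_0$ at every point in the support of the prior. By the definition of $d_P$, the probability in (5.12) is then at most that in (5.11) plus $\varepsilon$. We conclude that
$$\sup_{\Sigma\in\mathcal N_n}d_P(Y(\ell),Z)\ge\min\{d_n/C_0,\ 2\Phi(d_n/v_0)-1\}-o(1),$$
uniformly in $\ell$. Both assertions follow. □

**Proof of Corollary 1.** Put
$$\rho_k=\lambda_{\alpha,k}/\lambda_k\le1,\qquad \mu_k=\sqrt{n/2}\,\{\rho_k(1+B_{\alpha,k}/n)-1\}.$$
Theorem 1, applied to $\Sigma_\alpha$, shows that $Y(\hat\lambda_\alpha)$ is within $o(1)$ in total variation of $(\mu_k+\rho_kZ_k)_{k\le K}$.

Projection onto the direction of $\mu$ shows that $|\mu|\to0$ is necessary for convergence in $d_P$. Conversely, $1-\rho_k\le C(\tau_k/n+|\mu_k|/\sqrt n)$. So $|\mu|\to0$ implies $\sum_k(1-\rho_k)^2\to0$, and the Kullback–Leibler divergence between the two normal laws tends to zero. This proves (i).

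In model (3.2), $B_k=\sum_{j\ne k}\{(j/k)^a-1\}^{-1}$. The function
$$\frac1{x^a-1}-\frac{\mathbf 1_{(0,2)}(x)}{a(x-1)}$$
is integrable and of bounded variation on $(0,\infty)$. The subtracted term sums to zero over $x=j/k$, $j\ne k$, and has principal value integral zero. Comparing the Riemann sum with the integral gives
$$B_k=k\ \mathrm{p.v.}\!\int_0^\infty\frac{dx}{x^a-1}+O(1)=\kappa_ak+O(1).$$
For the smoothed spectrum, direct calculation gives
$$\frac{\lambda_{\alpha,j}}{\lambda_{\alpha,k}-\lambda_{\alpha,j}}=\frac{\lambda_j}{\lambda_k-\lambda_j}\cdot\frac{1+\alpha k^r}{1+\alpha q_{jk}},\qquad q_{jk}=\frac{j^{a+r}-k^{a+r}}{j^a-k^a}, \tag{5.13}$$
where $\max(j,k)^r\le q_{jk}\le(1+r/a)\max(j,k)^r$. If $r=1$, $a<2$ and $\alpha=O(1/n)$, then
$$|B_{\alpha,k}-B_k|\le Ck\tau_k/n+C\sum_{j\ge2k}(k/j)^a\min(1,j/n)\le Ck\tau_k/n+Ck^an^{1-a}.$$
Consequently,
$$n^{-1}\sum_{k\le K}(B_{\alpha,k}-B_k)^2\le o(1)+CK^{2a+1}/n^{2a-1}.$$
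This tends to zero, because $(2a-1)/(2a+1)\ge2/5$ for $a\ge7/6$.

In both cases of (ii), $\mu_k=\rho_k(B_{\alpha,k}-n\alpha k)/\sqrt{2n}$ and $\rho_k=1+O(k/n)$. Thus $\sum_k(1-\rho_k)^2\to0$ and
$$|\mu|=|\kappa_a-n\alpha|\sqrt{K^3/(6n)}+o(1).$$
Now apply (2.1). □

**Proof of Theorem 3.** (i) We may assume $K\le n^{1/5}$. We couple $W(\hat e)$ and $G$ through Bartlett's decomposition.

Let $o_1,\dots,o_K$ be the Gram–Schmidt orthonormalization of $z_1,\dots,z_K$. For $k\le K$ and $j>k$, set $g_{jk}=g_{kj}=\langle z_j,o_k\rangle$. Successive conditioning on $z_1,\dots,z_{j-1}$ shows that these variables are independent and standard normal. Use them in (3.1).

The component of $z_k$ along $o_k$ has law $\chi_{n-k+1}$, and the remaining part has mean square $k-1$. Hence, for $j>k$,
$$E(\sqrt n\,\eta_{jk}-g_{jk})^2=E|z_k/\sqrt n-o_k|^2\le Ck/n.$$
By symmetry, the bound $Ck/n$ also holds for $j<k$. Since $Q_k\Pi e_k=\sum_{j\ne k}c_{jk}\eta_{jk}e_j$, (4.1) and (4.6) give
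$$E\|W(\hat e)-G\|^2\le C\sum_{k\le K}(k^4+k^3)/n\le CK^5/n.$$
Now use (2.1).

(ii) Assume again that $K\le n^{9/20}$. Use the prior from the proof of Theorem 2, but with $\sigma_k=0$ and $\omega_k$ uniform on $\{-1,0,1\}$. Statements (5.7) and (5.8) and the bound $E\|M\|_{\mathcal L}^2\le C$ remain valid.

For any $f_k\in\mathbb H$, the numbers $y_\omega=\langle f_k,e_k^\omega\rangle$ satisfy
$$y_1+y_{-1}=2y_0\cos\phi.$$
We claim that $\varepsilon=\max_\omega\big||y_\omega|-1\big|$ is at least $\phi^2/4$ for small $\phi$. Suppose it is smaller. If $y_1$ and $y_{-1}$ have opposite signs, then $(1-\varepsilon)\cos\phi\le\varepsilon$, which is impossible. If they have the same sign, then $1-\varepsilon\le(1+\varepsilon)\cos\phi$. This gives $\varepsilon\ge\tan^2(\phi/2)\ge\phi^2/4$, a contradiction.

Call $k\in\mathcal I$ *bad* if $\big||\langle f_k,e_k^{\omega_k}\rangle|-1\big|\ge\phi^2/4$. Given the data and any randomization, these events are independent. By the claim, the $k$th has conditional probability at least
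$$p_k=\min_\omega\Pr(\omega_k=\omega\mid\text{data}).$$
The $p_k$ are independent, and $Ep_k\ge c$ by (5.8). Two applications of Chebyshev's inequality show that at least $cN/2$ indices are bad with probability $1-o(1)$, uniformly in $f$.

The limit $G$ lies in the closed subspace of $\mathbb H^K$ in which the $k$th coordinate is orthogonal to the true $k$th eigenvector for every $k$. When $cN/2$ indices are bad, the distance of $W(f)$ from this subspace is at least
$$\sqrt{ncN/2}\;\phi^2/4\asymp(K^5/n)^{1/2}.$$
Therefore
$$\sup_{\Sigma\in\mathcal N_n}d_P(W(f),G)\ge\min\{1,c(K^5/n)^{1/2}\}-o(1),$$
which proves (ii). □

**Proof of Corollary 2.** Let $G^\alpha$ be (3.1) for $\Sigma_\alpha$, built from the same $g_{jk}$ as $G$. By Theorem 3(i) and $\|T_\alpha\|_{\mathcal L}\le1$, the vector $W(\hat\gamma_\alpha)$ is within $o(1)$ in $d_P$ of
$$\big(\sqrt n\,\{(1+\alpha k^r)^{-1/2}-1\}e_k+T_\alpha G_k^\alpha\big)_{k\le K}.$$
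Both $G_k$ and $T_\alpha G_k^\alpha$ are orthogonal to $e_k$. Convergence therefore requires the deterministic part to tend to zero, which is equivalent to $n\alpha^2K^{2r+1}\to0$. Assume this condition. Then $j_\alpha=\alpha^{-1/r}$ satisfies $K=o(j_\alpha)$.

By (5.13), the coefficient of $g_{jk}e_j$ in $T_\alpha G_k^\alpha$ is $c_{jk}(1-m_{jk})$, where
$$m_{jk}=1-\frac{\sqrt{1+\alpha k^r}}{1+\alpha q_{jk}}\asymp\min\{1,\alpha\max(j,k)^r\}.$$
Also $c_{jk}^2\asymp(k/j)^a$ for $j\ge2k$. Splitting the sum at $j=2K$ and using $a<2r+1$, we get
$$E\sum_{k\le K}\|T_\alpha G_k^\alpha-G_k\|^2=\sum_{k\le K}\sum_{j\ne k}c_{jk}^2m_{jk}^2\le C\alpha^2K^{2r+3}+CK^{a+1}j_\alpha^{1-a}.$$
The first term tends to zero because $K^2\le n$. This proves sufficiency.

For necessity, keep only the coordinates with $j\ge j_\alpha$. The projection of $G$ has mean square $S\asymp K^{a+1}j_\alpha^{1-a}$. That of $(T_\alpha G_k^\alpha)_{k\le K}$ has mean square at most $(1-c)^2S$.

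The largest coordinate variance tends to zero. By the Poincaré inequality, the norm of each projection therefore differs from its root mean square by $o_p(1)$. Convergence in $d_P$ thus forces $S\to0$. □
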